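# The Sweep Complexity of Local Policy Search in Discounted Markov Decision Processes With Scalar Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local policy search is studied for Markov decision processes with $s$ states, an interval of actions in each state, a fixed discount factor, and costs and transition laws whose derivatives in the action are bounded and Lipschitz. The task is to satisfy the Kuhn–Tucker condition to within $\epsilon$ in every state. Work is counted in sweeps, each an exact evaluation of the model and its derivatives at one action per state. For small $\epsilon$ and $\log(1/\epsilon)\le s\le 1/\epsilon$, the worst-case number of sweeps is shown to be $\exp\Theta(\sqrt{\log s\,\log(1/\epsilon)})$. The lower bound holds for all randomized algorithms, including the actor–critic algorithm of Bhatnagar and Kumar. The same construction requires $2^{\Omega(s)}$ sweeps at accuracy $2^{-O(s^2)}$, so no algorithm is polynomial in $s$ and $\log(1/\epsilon)$. The upper bound is attained by a deterministic bracketing algorithm.**

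***Index Terms*—Actor–critic algorithms, local optimality, lower bounds, Markov decision processes, query complexity.**

## I. Introduction

A discounted Markov decision process (MDP) with finitely many actions can be solved in strongly polynomial time when the discount factor is fixed [12]. When the actions form an interval and the data are smooth but nonconvex, even one state is expensive: finding an $\epsilon$-optimal action takes on the order of $\epsilon^{-1/2}$ evaluations [10]. It is then natural to settle for a first-order condition, which bisection meets in one state with $O(\log(1/\epsilon))$ evaluations.

In [1], Bhatnagar and Kumar propose an actor–critic algorithm with this aim for MDPs with compact action sets. Every state adjusts its own action along a simultaneous perturbation estimate of the derivative of its own value. The target is the set of policies that satisfy the Kuhn–Tucker condition in all states at once. Their flow control experiments use scalar actions and a fixed number of iterations, and they report a total effort linear in the number of states. No bound on the number of iterations is given.

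The closest earlier bounds concern a general smooth function. In one variable, logarithmically many queries for values and derivatives suffice [4]. On the square, the deterministic complexity is already $\Theta(\epsilon^{-1/2})$ [7], [11]. Higher dimensions are treated in [2], [3], [6], and parallel queries in [14]. These lower bounds do not transfer to MDPs with scalar actions, where the variables interact only through the value function. Superpolynomial lower bounds for MDPs are known for particular methods, such as policy iteration [5], [13] and softmax policy gradient [9]. They use a discount factor that approaches one.

In this note, we determine how far the effort of the algorithm in [1] can be reduced by any change of algorithm. Let $T(s,\epsilon)$ be the worst-case number of sweeps needed to meet the Kuhn–Tucker conditions to within $\epsilon$. For scalar actions, a fixed discount factor and bounded Lipschitz derivatives, we prove that

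$$\log T(s,\epsilon)=\Theta\left(\sqrt{\log s\,\log(1/\epsilon)}\right) \tag{1}$$

when $\epsilon$ is small and $\log(1/\epsilon)\le s\le1/\epsilon$. Thus the speed of bisection does not survive the coupling of states. On the other hand, if $s=\epsilon^{-o(1)}$, then $\epsilon^{-o(1)}$ sweeps suffice, which is fewer than a general function of two variables requires.

Our algorithm uses three-point brackets, which go back to [8], with a safety margin similar to that of the trapping methods in [2], [7]. Our examples simulate a counter, as do those in [5], [13], and their analysis uses the sequential revelation argument of [3], [14]. The new ingredient in both bounds is a hierarchy of scales. A narrow well holds an action in place against small changes of the value function, but not against large ones.

Section II gives the framework and the algorithm, and Section III bounds its number of sweeps. Section IV constructs the hard examples and proves (1). Section V concludes.

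## II. Framework and Algorithm

Let $S=\{1,\ldots,s\}$ with $s\ge2$, and let every action set be $[0,1]$. Action $a$ in state $i$ has expected cost $g(i,a)$ and leads to state $j$ with probability $p(i,j,a)$. Fix a discount factor $\alpha\in(0,1)$ and put $H=1/(1-\alpha)$. Constants may depend on $\alpha$. We use a quantitative form of the differentiability assumption of [1].

*Assumption (A):* For all $i\in S$ and $W:S\to[0,1]$, the functions $g(i,\cdot)$ and $\sum_jp(i,j,\cdot)W(j)$ take values in $[0,1]$, and their derivatives are bounded by $1$ and are $1$-Lipschitz.

A policy is a vector $\pi=(a_1,\ldots,a_s)$, with transition matrix $P_\pi$ and discounted cost $V_\pi\in\mathbb R^s$. Let $\|\cdot\|$ be the sup norm, and write

$$F(i,a,V)=g(i,a)+\alpha\sum_jp(i,j,a)V(j).$$

A prime denotes differentiation in $a$.

*Lemma 1:* Under (A), the following hold for every policy $\pi$ and all $V,W\in\mathbb R^s$.

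a) We have $0\le V_\pi\le H$, and $F'(i,\cdot,V_\pi)$ is bounded by $H$ and $H$-Lipschitz. Also, $|F'(i,a,V)-F'(i,a,W)|\le2\|V-W\|$.

b) If $F(i,a_i,V)\le V(i)$ for all $i$, then $V_\pi(i)\le F(i,a_i,V)$ for all $i$.

c) If $V_\pi(j)\le V(j)-d$ for some $j$, then $F(i,a_i,V)\le V(i)-d/H$ for some $i$.

*Proof:* Part a) follows from (A), from $1+\alpha H=H$, and from the fact that adding a constant to $V$ does not change $F'$. Parts b) and c) follow from

$$V_\pi-V=(I-\alpha P_\pi)^{-1}\big(F(i,a_i,V)-V(i)\big)_{i\in S}, \tag{2}$$

since the inverse is entrywise at least $I$ and has row sums $H$. ■

Let $\Gamma$ be the projection on $[0,1]$. We call $\pi$ *$\epsilon$-critical*, where $0\le\epsilon<1$, if

$$\left|a_i-\Gamma\big(a_i-F'(i,a_i,V_\pi)\big)\right|\le\epsilon\qquad\forall\, i\in S. \tag{3}$$

By (2), $\partial V_\pi(i)/\partial a_i$ equals $F'(i,a_i,V_\pi)$ times a number in $[1,H]$. Hence the $0$-critical policies form the equilibrium set $M$ of the projected differential equation in [1]. This set contains every locally optimal policy.

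By (2) and Lemma 1a), $V_\pi$ is $H^2$-Lipschitz in $\pi$, and the left side of (3) is $5H^2$-Lipschitz. Every policy in the neighborhood $M^\epsilon$ targeted in [1] therefore satisfies (3) with $5H^2\epsilon$ in place of $\epsilon$.

In a *sweep*, an algorithm names a policy and receives all the numbers $g(i,a_i)$ and $p(i,j,a_i)$, together with their derivatives. Computation between sweeps is not counted. Define $T(s,\epsilon)$ as the least number of sweeps with which some randomized algorithm outputs an $\epsilon$-critical policy, with probability at least $1/2$, on every $s$-state MDP satisfying (A).

We now describe the algorithm. A *bracket* for state $i$ is a triple $a_i^-\le a_i^\circ\le a_i^+$ of actions. It is *valid at $V$* if both of the following hold:

- Either $a_i^-=0$, or $F(i,a_i^-,V)>F(i,a_i^\circ,V)$.
- Either $a_i^+=1$, or $F(i,a_i^+,V)>F(i,a_i^\circ,V)$.

A policy *lies in* a family $\mathcal B$ of brackets if $a_i\in[a_i^-,a_i^+]$ for every $i$. Given $\epsilon>0$ and an integer $k\ge1$, set

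$$Q=\lceil(2H/\epsilon)^{2/k}\rceil,\qquad J=\lceil8HQ\rceil,\qquad D_\ell=4HQ^{-\ell}\quad(0\le\ell\le k).$$

Then $Q\ge2$ and $D_k\le\epsilon^2/H$. The procedure $\mathrm{Search}(\ell,\pi,\mathcal B)$ records $V^0=V_\pi$ and works on its own copy of $\mathcal B$ as follows.

1. Cut each $[a_i^-,a_i^+]$ into $J$ equal cells. Let $X_i$ consist of the cell endpoints, $a_i^\circ$ and $a_i$. Query these actions in $J+3$ sweeps. Compute an optimal policy $\pi^1=(a_i^1)$ of the finite MDP with action sets $X_i$, and its value $V^1$.
2. If $\pi^1$ is $\epsilon$-critical or $\|V^1-V^0\|\ge D_\ell/2$, return $\pi^1$.
3. If $\ell=k$, return the policy with actions $\Gamma(a_i^1-F'(i,a_i^1,V^1)/H)$.
4. Obtain $\pi^2=(a_i^2)$ from $\mathrm{Search}(\ell+1,\pi^1,\mathcal B)$ and sweep it. If it is $\epsilon$-critical, return it.
5. Choose a state $i$ with
$$F(i,a_i^2,V^1)\le V^1(i)-\frac{D_{\ell+1}}{2H}. \tag{4}$$
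Replace its bracket by $(x,a_i^2,y)$, where $[x,y]$ is a cell containing $a_i^2$. Put $\pi=\pi^2$ and go to Step 1.

The algorithm sweeps an arbitrary policy $\pi$ and calls $\mathrm{Search}(0,\pi,\mathcal B)$ with every bracket equal to $(0,0,1)$.

*Remark:* If costs do not depend on the next state, as in Section IV, an iteration of the algorithm in [1] can be reproduced from two sweeps, one for each perturbed policy. Our lower bound therefore applies to that algorithm for all step sizes, perturbations and averaging lengths.

## III. Convergence Analysis

We first limit how often a bracket can shrink. Throughout, we use the Bellman equation $V^1(i)=\min_{a\in X_i}F(i,a,V^1)$.

*Lemma 2:* Every bracket created in Step 5 has length at least $J^{-k/2}$.

*Proof:* The function $F(i,\cdot,V^1)$ is at least $V^1(i)$ at $x$ and $y$, and its derivative is $H$-Lipschitz. On $[x,y]$ it is therefore at least $V^1(i)-H(y-x)^2/8$. By (4),

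$$(y-x)^2\ge4D_{\ell+1}/H^2\ge Q^{-k}/H\ge J^{-k}.\qquad■$$

*Lemma 3:* Suppose that, on entry to $\mathrm{Search}(\ell,\pi,\mathcal B)$, the policy $\pi$ lies in $\mathcal B$ and the brackets are valid at every $V$ with $\|V-V^0\|\le D_\ell$. Then the call terminates and returns a policy $\tilde\pi$ that lies in the entry brackets and has $V_{\tilde\pi}\le V^0$. Moreover, either $\tilde\pi$ is $\epsilon$-critical or $\|V_{\tilde\pi}-V^0\|\ge D_\ell/2$.

*Proof:* We use downward induction on $\ell$. We show that three properties hold at the start of every pass through Step 1:

- The current policy lies in the current brackets, which are contained in the entry brackets.
- The value of the current policy is at most $V^0$.
- The current brackets are valid within distance $D_\ell$ of $V^0$.

Since $a_i\in X_i$, we have $V^1\le V^0$, so a return in Step 2 is correct. Beyond Step 2 we have $\|V^1-V^0\|<D_\ell/2$.

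Consider Step 3. Write $f=F(i,\cdot,V^1)$, $a=a_i^1$ and $\tilde a=\Gamma(a-f'(a)/H)$. For $x$ between $a$ and $\tilde a$,

$$f(x)\le f(a)+f'(a)(x-a)+\tfrac H2(x-a)^2\le f(a)-\tfrac H2(x-a)^2.$$

In particular, $f(x)\le f(a_i^\circ)$. The bracket is valid at $V^1$, so $\tilde a$ cannot lie outside it. In a state violating (3), we have $|\tilde a-a|>\epsilon/H$, and hence $f(\tilde a)\le V^1(i)-\epsilon^2/(2H)$. Lemma 1b) and $D_k\le\epsilon^2/H$ show that this return is correct.

The call in Step 4 meets the entry condition because $D_{\ell+1}\le D_\ell/2$. By induction, $\pi^2$ lies in the current brackets and $V_{\pi^2}\le V^1$. If $\pi^2$ is not $\epsilon$-critical, its value is below $V^1$ by at least $D_{\ell+1}/2$ in some state. Lemma 1c) then supplies a state satisfying (4).

It remains to check the new bracket. If $\|V-V^0\|\le D_\ell$, then $\|V-V^1\|\le3D_\ell/2$. By (4) and Lemma 1a),

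$$F(i,x,V)-F(i,a_i^2,V)\ge\frac{D_{\ell+1}}{2H}-3D_\ell|x-a_i^2|\ge\frac{4D_\ell}{J}-\frac{3D_\ell}{J}>0.$$

The same holds for $y$, so the three properties persist. Each execution of Step 5 divides the length of a bracket by $J$, and termination follows from Lemma 2. ■

*Theorem 1:* Under (A), for every $\epsilon\in(0,1)$ and integer $k\ge1$, the algorithm returns an $\epsilon$-critical policy using at most

$$22H\,(2H/\epsilon)^{2/k}\,(6s)^k$$

sweeps.

*Proof:* The initial brackets are valid at every $V$. Two value functions differ by at most $H<D_0/2$, so Lemma 3 shows that the output is $\epsilon$-critical.

Label each pass at depth $\ell$ by $(q_0,\ldots,q_\ell)$, where $q_t$ is the number of replacements made so far by the active call at depth $t$. Different passes have different labels, and $q_k=0$. By Lemma 2, the active calls together have replaced the bracket of any one state at most $k/2$ times. Thus $\sum_tq_t\le sk/2$, and the number of passes is at most

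$$(k+1)\binom{\lfloor sk/2\rfloor+k}{k}\le2^k\big(e(s/2+1)\big)^k\le(6s)^k.$$

Apart from its recursive call, a pass uses at most $J+4$ sweeps. There is one initial sweep, and $J+5\le22H(2H/\epsilon)^{2/k}$. ■

*Remark:* We also have, for every $s$,

$$T(s,\epsilon)\le H/\epsilon+2. \tag{5}$$

Indeed, solve the MDP restricted to a uniform grid of spacing at most $\epsilon/H$. If its optimal policy violated (3) in some state, a neighboring grid point would have a smaller value of $F$.

## IV. Lower Bound

The examples contain a clock state whose value steers the actions in many other states. Each intended reading of the clock pushes one action into a hidden well. This advances the clock to the next reading, whose low-order digits locate the next well. When a leading digit changes, the wells of the lower digits can no longer hold an action, and their states are reused. In this way, $O(kn)$ states count through more than $n^k$ readings.

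Fix integers $k\ge1$ and $b\ge2$, and let $n=2^b-1$. A *word* is a sequence $\nu=(m_1,\ldots,m_\ell)$ with letters in $\{1,\ldots,n\}$ and length $|\nu|=\ell\le k$. List the words lexicographically, each before its extensions:

$$\nu_0=\emptyset,\quad\nu_1,\quad\ldots,\quad\nu_N=(n,\ldots,n).$$

Then $n^k\le N\le2n^k$. For nonempty $\nu$, let $\nu^-$ be the preceding word in the list. Let $\hat\nu$ be its *parent*, obtained by deleting the last letter. Set

$$\begin{gathered}\gamma=\frac{\alpha^{b+2}}{100nk},\qquad h=\frac1{2N+1},\qquad w=\frac h{16N^2},\\ R=\left\lceil\frac{100Hn}{\gamma w^2}\right\rceil,\qquad d_\ell=R^{-\ell},\qquad\omega=R^{-k-1}.\end{gathered} \tag{6}$$

The nominal reading of $\nu$ is $z_\nu=-\sum_{t\le|\nu|}m_td_t$. These numbers decrease along the list, with gaps in $[d_k,d_1]$. For $|\nu|=\ell\ge1$,

$$z_{\hat\nu}\ge z_{\nu^-}>z_\nu\ge z_{\hat\nu}-nd_\ell. \tag{7}$$

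Since $R$ is an integer, distinct words satisfy

$$|z_\mu-z_\nu|\ge d_{\ell-1}\qquad\text{if }|\mu|,|\nu|<\ell. \tag{8}$$

The actual readings are $\zeta_\emptyset=0$ and $\zeta_\nu=z_\nu+\omega\sigma_\nu$, where the $\sigma_\nu$ are independent and uniform on $[-1/2,1/2]$.

Cut $[0,1]$ into $2N+1$ cells of length $h$. Let $u$ be continuous and linear on each cell. For $0\le t<N$, let it fall from $z_{\nu_t}+\omega$ to $z_{\nu_t}-\omega$ across $[(2t+1)h,(2t+2)h]$. On the first and last cells, give it slope $-2\omega/h$. Then $|u|\le2nd_1$, and on every cell

$$2\omega/h\le-u'\le d_1/h. \tag{9}$$

Let $g_0$ be the convex function with $g_0'=-\gamma u$ and $\min g_0=0$. Put

$$f_0(a,Z)=g_0(a)+\gamma aZ,\qquad\Phi(Z)=\min_{a\in[0,1]}f_0(a,Z).$$

Note that $f_0'(a,Z)=\gamma(Z-u(a))$ and $\Phi(0)=0$.

The *well* of a nonempty word $\nu$ is the interval $|a-x_\nu|\le w$, where $x_\nu=u^{-1}(\zeta_{\nu^-})$. Its *bottom* is the interval $|a-x_\nu|\le w/2$. The center lies in the middle half of the cell belonging to $\nu^-$. The wells are therefore disjoint and lie in $[h,1-h]$. Their profile is

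$$\varphi(y)=\begin{cases}1-2y^2,&|y|\le1/2,\\2(1-|y|)^2,&1/2\le|y|\le1,\\0,&|y|\ge1.\end{cases}$$

Here $|\varphi'|\le2$, and $\varphi'$ is $4$-Lipschitz. For depths $\kappa_\nu\ge0$ to be chosen, define

$$\begin{aligned}\psi_\nu(a)&=\kappa_\nu\varphi\big((a-x_\nu)/w\big),\\ \Phi_\nu(Z)&=\min_{|a-x_\nu|\le w/2}\big(f_0(a,Z)-\psi_\nu(a)\big),\\ e_\nu(Z)&=\Phi(Z)-\Phi_\nu(Z).\end{aligned}$$

The functions $\Phi$ and $\Phi_\nu$ are nondecreasing and $\gamma$-Lipschitz, so $e_\nu$ is $\gamma$-Lipschitz. Also, $e_\nu\le\kappa_\nu$, with equality at $Z=\zeta_{\nu^-}$. Finally, let

$$G_\nu(Z)=k\Phi(Z)-\sum_\mu e_\mu(Z)-Z,$$

where $\mu$ runs over the nonempty prefixes of $\nu$, including $\nu$ itself. The function $G_\nu(Z)+Z$ is a sum of $k$ functions of the form $\Phi$ or $\Phi_\mu$. Hence

$$\text{all difference quotients of }G_\nu\text{ lie in }[-1,-1+k\gamma]. \tag{10}$$

*Lemma 4:* The depths can be chosen so that $G_\nu(\zeta_\nu)=0$ for every $\nu$, with $\kappa_{\nu_t}$ depending only on $\sigma_{\nu_1},\ldots,\sigma_{\nu_t}$. If $\nu$ has length $\ell$ and last letter $m$, then

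$$|e_\nu(Z)-md_\ell|\le d_\ell/4\qquad\text{whenever }|Z-z_{\hat\nu}|\le4nd_\ell. \tag{11}$$

In particular, $|\kappa_\nu-md_\ell|\le d_\ell/4$.

*Proof:* We have $G_\emptyset(0)=0$, and we proceed along the list. Since $G_\nu=G_{\hat\nu}-e_\nu$, we need $e_\nu(\zeta_\nu)=G_{\hat\nu}(\zeta_\nu)$. The difference $\zeta_{\hat\nu}-\zeta_\nu$ is within $\omega$ of $md_\ell$. By (10) and $kn\gamma\le1/100$, the required value $G_{\hat\nu}(\zeta_\nu)$ is within $d_\ell/20$ of $md_\ell$.

As a function of $\kappa_\nu$, the number $e_\nu(\zeta_\nu)$ is continuous, strictly increasing, unbounded, and nonpositive at $\kappa_\nu=0$. There is therefore a unique solution, and it has the stated dependence.

For $Z$ as in (11), we have $\gamma|Z-\zeta_\nu|\le6\gamma nd_\ell\le0.06\,d_\ell$, which proves (11). Taking $Z=\zeta_{\nu^-}$ gives the last claim. ■

The MDP has the following $k(2n+1)+2$ states.

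- The *terminal* state is absorbing and has cost zero.
- For each $\ell=1,\ldots,k$, there is a complete binary tree of depth $b$ with leaves $(\ell,0),\ldots,(\ell,n)$. An internal vertex has cost zero and moves to its two children with probabilities $a$ and $1-a$.
- The *clock* has cost zero and moves to a uniformly chosen root.
- Leaf $(\ell,m)$ moves to the clock with probability $a/(100n)$, and otherwise to the terminal state. It *owns* the wells of the words of length $\ell$ with last letter $m$. Its cost is $g_0-\sum_\nu\psi_\nu$, summed over those words. In particular, $(\ell,0)$ owns no well.

The costs, their derivatives and the Lipschitz constants of those derivatives are all bounded by $9nd_1/w^2\le1/(10H)$. Thus $\|V_\pi\|\le1/10$ and $|F'(i,a,V_\pi)|\le1$. Adding $1/2$ to every cost gives (A) and does not change (3), so we work with the unshifted costs. More states can be added as copies of the terminal state.

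*Lemma 5:* If $\epsilon\le R^{-k-3}$, then in every $\epsilon$-critical policy the action at leaf $(k,n)$ lies in the well of $\nu_N$.

*Proof:* Fix such a policy, and write $V=V_\pi$ and $Z=k\alpha^{-b-1}V(\text{clock})$. At a leaf $i$,

$$F(i,a,V)=f_0(a,Z)-\sum_{\nu\text{ owned by }i}\psi_\nu(a).$$

Call $\nu$ *occupied* if its owner's action lies in the bottom of its well. Since $|F'|\le1$, condition (3) gives

$$F'(i,a_i,V)(a_i-y)\le\epsilon\qquad\forall\,y\in[0,1]. \tag{12}$$

It also gives $|F'(i,a_i,V)|\le\epsilon$ when $a_i\in[h,1-h]$.

*Step 1: An equation for the clock.* At an internal vertex, $F$ is affine. By (12), the value there exceeds $\alpha$ times the smaller child value by an amount in $[0,\epsilon]$. The value of root $\ell$ is therefore within $H\epsilon$ of $\alpha^b\min_mV(\ell,m)$.

We next consider the leaves. At $(\ell,0)$, convexity and (12) give $V(\ell,0)\le\Phi(Z)+\epsilon$. For the action at any leaf there are three cases.

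- It lies outside the leaf's wells. Then the value is at least $\Phi(Z)$.
- It lies in the bottom of an owned well $\nu$. There $F$ is convex, so the value is in $[\Phi_\nu(Z),\Phi_\nu(Z)+\epsilon]$.
- It lies in an owned well $\nu$, but outside the bottom. On that side of the well, $F''=2\gamma\omega/h-4\kappa_\nu/w^2<0$. At the outer endpoint, $F=f_0\ge\Phi(Z)$. Concavity and $|F'|\le\epsilon$ show that the value is at least $\Phi(Z)-\epsilon$.

Let $E_\ell$ be the maximum of $0$ and the numbers $e_\nu(Z)$ over occupied words of length $\ell$. Then $\min_mV(\ell,m)$ is within $\epsilon$ of $\Phi(Z)-E_\ell$. Since $Z$ is $\alpha^{-b}$ times the sum of the root values,

$$\Big|k\Phi(Z)-\sum_{\ell=1}^kE_\ell-Z\Big|\le2kH\alpha^{-b}\epsilon\le R\epsilon\le\omega/R. \tag{13}$$

*Step 2: The wells that can hold an action.* Suppose the owner of a word $\nu$ of length $\ell$ has its action $a$ anywhere in the well of $\nu$. Then

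$$\gamma|Z-u(a)|\le\epsilon+2\kappa_\nu/w\le\epsilon+4nd_\ell/w,$$

and $|u(a)-z_{\nu^-}|\le\omega$. By (6) and (7),

$$|Z-z_{\hat\nu}|\le\frac{7nd_\ell}{\gamma w}\le\frac{d_{\ell-1}}4. \tag{14}$$

*Step 3: Reading the digits.* We construct words $\mu_0=\emptyset,\mu_1,\ldots,\mu_k$ such that $|\mu_\ell|\le\ell$ and

$$G_{\mu_\ell}(Z)=k\Phi(Z)-\sum_{t\le\ell}E_t-Z.$$

Suppose $\mu=\mu_{\ell-1}$ has been constructed. Lemma 4 gives $E_t\le(n+1/4)d_t$, so (13) yields $|G_\mu(Z)|\le2nd_\ell$. By (10) and $G_\mu(\zeta_\mu)=0$,

$$|Z-z_\mu|\le4nd_\ell\le d_{\ell-1}/4.$$

Together with (8) and (14), this shows that every occupied word of length $\ell$ has parent $\mu$.

If there is no such word, then $E_\ell=0$, and we take $\mu_\ell=\mu$. Otherwise, take for $\mu_\ell$ the occupied word of length $\ell$ with the largest last letter. By (11), $E_\ell=e_{\mu_\ell}(Z)$, as required.

Now put $\mu=\mu_k$. By construction, $\mu$ is empty or occupied, and no occupied word comes after it in the list. By (10) and (13),

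$$|Z-\zeta_\mu|\le2\omega/R. \tag{15}$$

*Step 4: The counter cannot stop early.* Suppose $\mu\ne\nu_N$. Let $\nu$ be the next word, let $\ell=|\nu|$, and let $a$ be the action of its owner $i$. By (7) and (15), $|Z-z_{\hat\nu}|\le d_{\ell-1}/4$. The other words owned by $i$ have different parents, so (8) and (14) show that $a$ lies in none of their wells.

If $a>x_\nu+w/2$, then $-\psi_\nu'(a)\ge0$. Using $u(x_\nu)=\zeta_\mu$, (9) and (15), we obtain

$$F'(i,a,V)\ge\gamma\big(Z-u(a)\big)\ge\gamma\left(\frac{\omega w}h-\frac{2\omega}R\right)\ge\frac{\gamma\omega w}2>\epsilon.$$

Since $a\ge h>\epsilon$, this contradicts (3). The case $a<x_\nu-w/2$ is symmetric.

Hence $\nu$ is occupied, contrary to Step 3. It follows that $\mu=\nu_N$, and this word is occupied. ■

*Lemma 6:* Suppose a randomized algorithm makes at most $N-2$ sweeps. With probability at least $3/4$, over its randomness and the $\sigma_\nu$, its output action at $(k,n)$ lies outside the well of $\nu_N$.

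*Proof:* Pad the run if necessary, and regard the output as sweep $N-1$. Consider a modified run in which sweep $t$ is answered from the MDP containing only the wells of $\nu_1,\ldots,\nu_t$. By Lemma 4, the policy named in sweep $t$ depends only on the algorithm's randomness and $\sigma_{\nu_1},\ldots,\sigma_{\nu_{t-1}}$.

For $t'>t$, the center $x_{\nu_{t'}}$ is a function of $\sigma_{\nu_{t'-1}}$. It is therefore independent of that policy, and it is uniform on an interval of length $h/2$. The probability that the owner's action in sweep $t$ lies in this well is at most $4w/h=1/(4N^2)$.

By a union bound, with probability at least $3/4$ this happens for no pair $t<t'$. On that event, all answers agree with those of the full MDP, so the modified and actual runs coincide. The pair $(N-1,N)$ gives the claim. ■

*Theorem 2:* There is a constant $C=C(\alpha)\ge4$ with the following property. For all integers $k\ge1$ and $n=2^b-1\ge3$,

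$$T(s,\epsilon)\ge n^k-1\qquad\text{if}\quad s\ge k(2n+1)+2\quad\text{and}\quad\epsilon\le n^{-Ck^2}.$$

The bound holds even for MDPs whose transition probabilities are affine in the action and known to the algorithm.

*Proof:* We have $\alpha^{-b}=(n+1)^{\log_2(1/\alpha)}$, $k\le n^k$ and $1/w\le384n^{3k}$. Thus (6) gives $R\le n^{C'k}$ for some $C'=C'(\alpha)\ge1$. With $C=4C'$, the hypothesis implies $\epsilon\le R^{-k-3}$.

By Lemmas 5 and 6, an algorithm making at most $N-2$ sweeps succeeds with probability at most $1/4$ on average over the $\sigma_\nu$. The same is then true for some fixed choice of them. Hence $T(s,\epsilon)\ge N-1\ge n^k-1$. ■

We can now prove (1), together with its extension to larger $s$.

*Theorem 3:* There are positive constants $c_1,c_2,\epsilon_1$, depending only on $\alpha$, with the following property. If $0<\epsilon\le\epsilon_1$, $s\ge\log(1/\epsilon)$ and $\bar s=\min(s,1/\epsilon)$, then

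$$c_1\sqrt{\log\bar s\,\log(1/\epsilon)}\le\log T(s,\epsilon)\le c_2\sqrt{\log\bar s\,\log(1/\epsilon)}.$$

*Proof:* Put $\lambda=\log(1/\epsilon)$ and $\tau=\log\bar s$, so that $\log\lambda\le\tau\le\lambda$. For the upper bound, use (5) if $s>1/\epsilon$. Otherwise, use Theorem 1 with $k=\lceil\sqrt{\lambda/\tau}\rceil$.

For the lower bound, take $k=\lfloor\sqrt{\lambda/\tau}\rfloor$. Let $n$ be the largest integer of the form $2^b-1$ that does not exceed $\bar s^{1/C}$. For small $\epsilon$, we have $n\ge3$ and $\log n\ge\tau/(2C)$. Also, $k\le\sqrt s$ and $n\le s^{1/4}$, so $k(2n+1)+2\le s$. Finally, $Ck^2\log n\le\lambda$. Theorem 2 now gives

$$\log T(s,\epsilon)\ge\tfrac12k\log n\ge\frac{\sqrt{\lambda\tau}}{8C}.\qquad■$$

*Corollary 1:* The following hold for every fixed $\alpha\in(0,1)$.

a) For $s\ge9$, we have $T(s,3^{-Cs^2})\ge3^{\lfloor(s-2)/7\rfloor}-1$. In particular, $T(s,\epsilon)$ is not bounded by any polynomial in $s$ and $\log(1/\epsilon)$.

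b) For every integer $p\ge1$, we have $T(s,\epsilon)=O(s^p\epsilon^{-2/p})$, with a constant depending on $p$ and $\alpha$. Conversely, a bound $O(s^p\epsilon^{-q})$ valid for all $s$ and $\epsilon$ requires $q\ge1/(4Cp)$.

*Proof:* For a), take $n=3$ in Theorem 2. The first claim in b) is Theorem 1. For the second, take $s=k(2n+1)+2$ and $\epsilon=n^{-Ck^2}$, and let $n\to\infty$. Theorem 2 gives $k\le p+Cqk^2$, and we choose $k=2p$. ■

*Remark:* The lower bounds extend to vector actions by letting the model ignore the extra coordinates. They also apply to reaching $M^\epsilon$, after the factor $5H^2$ noted in Section II. They are worst-case statements and do not conflict with the experiments in [1]. Indeed, (5) shows that at a fixed accuracy the number of sweeps eventually stops growing with $s$.

The return from the leaves to the clock is essential. If the nonterminal states have a known acyclic order, backward induction with bisection needs only $O(s\log(H/\epsilon))$ sweeps.

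## V. Conclusion

For smooth discounted MDPs with scalar actions, we determined the number of sweeps needed for approximate first-order optimality in every state, up to a constant factor in the exponent, when $\epsilon$ is small and $s\ge\log(1/\epsilon)$. No change to the actor, the critic or the step sizes of [1] can make this number polynomial in both $s$ and $\log(1/\epsilon)$. With exact model evaluations, a bound of order $s^p$ in the number of states is compatible with accuracy dependence $\epsilon^{-\Theta(1/p)}$, and with nothing better. The constant in the exponent of (1) remains open, as does the exact order when $s<\log(1/\epsilon)$.
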